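# Probabilistic Black-Box Checking without Resets, with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic black-box checking learns a Markov decision process (MDP) from a stochastic system and model checks the result. Shijubo, Waga, and Suenaga proved that the learned MDPs converge almost surely when the system is a resettable deterministic MDP. We remove the need for resets and determine the speed of convergence. Suppose that the system has $n$ hidden states, $k$ inputs, and no positive transition probability below $p\le 1/2$. Put $\Lambda=\max\{k,1/p\}/p$. Our procedure uses a single run of $\Lambda^{n+3}\varepsilon^{-2}$ steps, up to polynomial and logarithmic factors. It returns an MDP that predicts every output, after every trace of any length, within a factor $e^{\varepsilon}$. The procedure is told neither $n$ nor $p$, and it assumes no separation between states. Conversely, $\Omega(\Lambda^{n-3}\varepsilon^{-2})$ steps are necessary, even with resets and even for one safety LTL formula.

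## 1 Introduction

Controllers, network devices, and robots often behave randomly, and their internals are often unavailable to the engineer who must assess them. *Black-box checking* [16] deals with missing internals by alternating between learning an automaton, model checking it, and testing it against the system.

Shijubo, Waga, and Suenaga [20] extended this method to stochastic systems under the name *ProbBBC*. Their system under test (SUT) is a finite *deterministic* MDP: its state is hidden, but is determined by the past inputs and outputs. Their main theorem says that, under fair sampling, the learned MDPs converge with probability one to an MDP equivalent to the SUT. The theorem requires unlimited resets and says nothing about any finite time. Both restrictions matter.

**Example 1 (a system in service).** A deployed message broker can be probed but cannot be restored to its factory state. Each experiment starts wherever the previous one ended. The checker cannot estimate a probability by repeating an experiment from a known state.

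**Example 2 (states that look alike).** Two modes of a wireless link may have almost equal loss rates. A bound that depends on the gap between the modes is then arbitrarily large, although confusing them may be harmless.

We give a procedure that handles both situations. It maintains a Bayesian predictor of the next output. Before each test, it runs an ordinary automata learning algorithm *on the predictor*, which can be rewound at no cost. It then tries one randomly chosen query of that algorithm on the SUT. While two substantially different models remain plausible, each test has a definite chance of exposing a disagreement between one of them and the predictor.

**Summary of the contributions.** Let $\Lambda=\max\{k,1/p\}/p$.

- With or without resets, and without knowledge of $n$ or $p$,
$$\Lambda^{n+3}\,\varepsilon^{-2}\cdot\mathrm{poly}(n,k,\log(1/p))\cdot\log\frac{|O|}{\varepsilon\delta}\tag{1}$$
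operations give relative error $\varepsilon$ with probability $1-\delta$. Here $O$ is the output alphabet (Theorem 3). The same learned model serves all LTL formulas (Lemma 1).
- Almost surely, the learned MDP eventually has exactly the right transition graph, and its error after $t$ operations is $O(\sqrt{\log t/t})$ (Theorem 4). With resets, this contains the conclusion of the convergence theorem of [20].
- Every method needs $\Omega(\Lambda^{n-3}\varepsilon^{-2}\log(1/\delta))$ operations (Theorem 7). Thus the base $\Lambda$ and the power of $\varepsilon$ are optimal, and resets improve neither.

We replace the learning and sampling routines of ProbBBC, and claim no rate for the original implementation. Our cost measure is the number of operations on the SUT.

**Outline.** Section 2 discusses earlier work, and Section 3 gives the background. Section 4 presents the procedure and proves its convergence. Section 5 proves the lower bound, and Section 6 concludes.

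## 2 Related Work

Table 1 compares the closest results.

| Work | System | Resets | Guarantee |
|---|---|---|---|
| **This paper** | stochastic, hidden state | not needed | finite time in $n,k,p$, with lower bound |
| [20, 21] | stochastic, hidden state | needed | in the limit |
| [18] | stochastic, hidden state | needed | finite time, depends on state separation |
| [2] | stochastic, visible state | needed | finite time, given $p$ |
| [17] | non-stochastic, hidden state | not needed | exact, given counterexamples |

*Table 1. Guarantees for learning or checking finite black-box systems.*

ProbBBC builds on the $\mathrm{L}^*_{\mathrm{MDP}}$ algorithm of Tappler et al. [21], whose guarantee is also asymptotic. Finite-time bounds are known for two closely related models, probabilistic deterministic automata [6] and regular decision processes [7, 18]. These bounds depend on a distinguishability parameter. They can be far smaller than (1) on well-separated systems, but they are unbounded for fixed $n,k,p$. With visible states, a bound on $p$ permits finite-time verification [2]. Without some such parameter, unbounded LTL objectives admit no finite-time guarantee [23].

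Rivest and Schapire [17] replace resets by homing sequences for non-stochastic automata. Even-Dar et al. [8] use approximate homing to optimize average reward in connected partially observable MDPs. Our procedure uses no homing and assumes no connectivity.

Several of our tools are borrowed. Algorithm 1 is $\mathrm{L}^*$ [1], with counterexamples handled as in [14], combined with the conformance test of Vasilevskii [22] and Chow [5]. Such a combination already underlies [16]. Testing a certificate for the majority vote of the remaining hypotheses is an idea from exact learning [11, 12]. Choosing experiments from an online predictor with small Hellinger loss follows [9]. Rounding to a randomly shifted grid appears, for example, in [19]. To our knowledge, the resulting separation-free and reset-free bound is new, as is the determination of $\Lambda$.

## 3 Preliminaries

### 3.1 Systems and specifications

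Fix finite alphabets $I$ of inputs and $O$ of outputs. Let $k=|I|$ and $\Sigma=I\times O$.

An *MDP* consists of a finite state set, an initial state, an output label for each state, and a distribution over successors for each state and input. It is *deterministic* if, for each state and input, the successors of positive probability have distinct labels. All MDPs below are deterministic.

A *trace* is a word $w\in\Sigma^*$. We write $P_M(w)$ for the probability that $M$ produces the outputs of $w$ when given its inputs. The trace is *possible* if $P_M(w)>0$. A possible trace leads to a unique state, and we use the following notation:

- $M[w]$ is $M$ with its initial state moved to that state;
- $M(o\mid w,a)$ is the probability that input $a$ then produces output $o$.

Let $n(M)$ be the number of states. Let $p(M)$ be the least positive transition probability, or $1/2$ if that is smaller. Define
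$$\Lambda(p)=\frac{\max\{k,1/p\}}{p},\qquad \mathrm{lev}(M)=\big\lceil (n(M)+3)\log_2\Lambda(p(M))\big\rceil .$$
We call $\mathrm{lev}(M)$ the *level* of $M$. The function $\Lambda$ is strictly decreasing, and $\Lambda(cp)\le c^{-2}\Lambda(p)$ for $0<c\le1$. Since $\Lambda(1/2)\ge4$,
$$2(n(M)+3)\le \mathrm{lev}(M).\tag{2}$$

A *strategy* chooses each input from the trace so far. For an LTL formula $\varphi$ over the outputs, $\mathrm{val}(M,\varphi)$ is the maximum probability of $\varphi$ over all strategies. Every such formula is recognized by a deterministic parity automaton.

### 3.2 Distance between MDPs

Put $d(M,H)=\infty$ if $M$ and $H$ have different initial labels or different sets of possible traces. Otherwise put
$$d(M,H)=\sup_{w\cdot(a,o)\text{ possible}}\left|\ln\frac{M(o\mid w,a)}{H(o\mid w,a)}\right| .$$
This distance satisfies the triangle inequality. The MDPs are *equivalent* exactly when it is zero. If $w$ is possible in both, then
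$$d(M[w],H[w])\le d(M,H).\tag{3}$$

A small distance controls all specifications at once.

**Lemma 1.** *Let $d(M,H)\le\varepsilon$, and let $\varphi$ have a deterministic parity automaton with $m$ states. Put $K=n(M)n(H)m$. Then $|\mathrm{val}(M,\varphi)-\mathrm{val}(H,\varphi)|\le2K\varepsilon$. Moreover, an optimal memoryless strategy on the product of $H$ with the automaton is $4K\varepsilon$-optimal for $M$.*

*Proof.* Running $M$, $H$, and the automaton on a common trace gives a graph with at most $K$ nodes. It carries two transition functions, one from each MDP, whose ratios lie in $[e^{-\varepsilon},e^{\varepsilon}]$.

Fix a memoryless strategy on this graph. The probability of $\varphi$ is that of absorption in the accepting bottom components. By [10, Ch. 6, Lemma 3.3], it is a quotient of two polynomials in the transition probabilities, with nonnegative coefficients and degree at most $K$. Its two values are therefore within a factor $e^{2K\varepsilon}$, so they differ by at most $2K\varepsilon$.

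Finite MDPs with parity objectives have optimal memoryless strategies [4]. Both claims follow. ∎

For distributions on $O$ we use the squared Hellinger distance
$$D(\mu,\nu)=\sum_o\big(\sqrt{\mu(o)}-\sqrt{\nu(o)}\big)^2=2-2\sum_o\sqrt{\mu(o)\nu(o)} .$$
It satisfies $D(\mu,\nu)\le2D(\mu,\xi)+2D(\xi,\nu)$.

### 3.3 Active learning of Moore machines

A *Moore machine* is a complete deterministic automaton over $\Sigma$ with a value at each state. It computes the function that maps a word to the value of the state reached.

A minimal machine with $r$ states has a *separating set* $W$ of at most $r$ words, including the empty word, each of length at most $r-1$ [15]. This means that any two states give different values after some word of $W$.

We need a learner with short queries that can be run on an arbitrary function $F$ on $\Sigma^*$. Its choices are resolved in a fixed order.

**Algorithm 1** (input: $F$ and an integer $N\ge2$).

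1. Let $U$ and $E$ contain only the empty word. The *row* of a word $x$ is $(F(xe))_{e\in E}$.
2. While some $u\sigma$, with $u\in U$ and $\sigma\in\Sigma$, has a row different from all rows of $U$: stop if $|U|=N$, and otherwise add $u\sigma$ to $U$.
3. Build a machine $A$ with state set $U$, starting at the empty word. State $u$ has value $F(u)$, and its $\sigma$-successor is the state with the same row as $u\sigma$. Let $r=|U|$, and choose a separating set $W$ for $A$.
4. Compare $F$ with $A$ on all words $uyv$ with $u\in U$, $|y|\le N-r+1$, and $v\in W$. If they agree, return $A$. Otherwise choose such a word where they differ, add all suffixes of $yv$ to $E$, and go to step 2.

At the end, let $V$ be the union of $E$ and all the sets $W$ used.

**Lemma 2.** *For every $F$, Algorithm 1 terminates with $|U|\le N$ and $|V|\le2N^2+1$. Moreover:*

*(a) Every queried word has the form $x=uyv$, where $u\in U$, $v\in V$, and*
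$$|y|\le N,\qquad |x|\le2N,\qquad |x|+|y|\le2N+1 .$$

*(b) At most one function computed by a Moore machine with at most $N$ states agrees with $F$ on all queried words.*

*Proof.* The set $U$ is prefix-closed and has distinct rows. Hence each $u\in U$ has length below $|U|$ and leads to state $u$ in $A$. Since $E$ is suffix-closed, induction on $|e|$ gives $A(ue)=F(ue)$ for all $u\in U$ and $e\in E$. In particular, $A$ is minimal.

After a disagreement in step 4, step 2 must find a new row. Otherwise $A$ would be unchanged, and the preceding identity would apply to $e=yv$. Thus at most $N$ machines are built. Each contributes at most $N$ words through $W$, and at most $N$ new words to $E$, because $|yv|\le N$. This proves termination and the size bounds.

Queries for rows have $|u|\le N-1$, $|y|\le1$, and $|v|\le N$. Queries in step 4 have $|u|,|v|\le r-1$ and $|y|\le N-r+1$. Both kinds satisfy (a).

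For (b), let a machine $B$ with at most $N$ states agree with $F$ on all queries. There cannot be $N+1$ distinct rows, so the algorithm returns a machine $A$. The words of $U$ reach $r$ distinct states of $B$, including its initial state. Therefore $U\Sigma^{\le N-r}$ reaches all reachable states of $B$.

Map each such state to the unique state of $A$ with the same values on $W$. By step 4, for every $x\in U\Sigma^{\le N-r+1}$, this sends the state of $B$ reached by $x$ to the state of $A$ reached by $x$. The map therefore preserves the initial state, transitions, and values. So $B$ computes the same function as $A$. ∎

## 4 Probabilistic black-box checking without resets

The SUT is an unknown deterministic MDP $M$. We know its alphabets and see its current output. An *operation* is an input or, if available, a reset. A *test* is a finite sequence of inputs.

We treat two modes together. In the *reset mode*, each test is followed by a reset. In the *reset-free mode*, there are no resets. The *context* $h$ is the trace since the last reset, or since the start if there has been none.

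> **Finite-time learning problem.**
> INPUT: A black-box MDP $M$, a budget of $T$ operations, and $\delta\in(0,1)$.
> PROBLEM: With probability $1-\delta$, return an MDP $H$ for which $d(M[h],H)$ is small, where $h$ is the final context.

In the reset mode the final context is empty, so the target is $M$, as in [20]. In the reset-free mode the target is the entire future behavior of the SUT. Parts that the run has left forever cannot in general be learned.

### 4.1 Overview of the procedure

Put $\ell=\lceil\log_2(4T|O|/\delta)\rceil$. A *candidate* is a deterministic MDP on states $\{1,\dots,n\}$, with $n\le\log_2T$, whose probabilities are multiples of $T^{-2}$. Its initial state is $1$ and carries the initial output of the SUT. The number of candidates with $n$ states is at most
$$|O|^n(T^2+1)^{n^2k}\le2^{-n}\,2^{3n^2k\ell}.\tag{4}$$

**Learning.** A candidate $C$ with $n$ states starts with weight $\omega_C=2^{-3n^2k\ell}$. By (4), the weights sum to at most one. After each input, $\omega_C$ is multiplied by the probability that $C$ assigned to the observed output. A candidate of weight zero is *refuted*.

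In context $h$, the *predictor* for a hypothetical continuation $w$ is
$$g(o\mid w,a)=\frac{\sum_C\omega_C\,P_{C[h]}(w\cdot(a,o))}{\sum_C\omega_C\,P_{C[h]}(w)} .$$
The sums range over unrefuted candidates, and $g$ is uniform if the denominator vanishes. If the SUT goes on to produce $w$, then $g(\cdot\mid w,a)$ is exactly the prediction made at that later moment for input $a$.

For an MDP $C$, let $\mathrm{Loss}(C)$ be the sum, over all inputs applied, of the distance $D$ between the next-output distributions of $C$ and of the predictor. The loss becomes infinite if $C$ assigns probability zero to an observed output.

**Validation.** For each $b=8,\dots,\lfloor\log_2T\rfloor$, run $\lfloor T/(2b^3)\rfloor$ tests of level $b$, as defined in Section 4.2. Each takes at most $b$ operations, so the total is below $T/2$.

**Selection and synthesis.** Call a candidate $C$ *$j$-acceptable* if
$$\mathrm{lev}(C)\le j\quad\text{and}\quad\mathrm{Loss}(C)\le4j^2k\ell .$$
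Let $j_0$ be the least $j$ for which such a candidate exists. Choose a $(j_0+2)$-acceptable candidate $C$ with the fewest states, and return $H=C[h]$. If all candidates are refuted, return any MDP. Strategies and probabilities are then obtained by model checking $H$.

The unused operations may be spent arbitrarily between tests, for example on the strategy-guided runs of [20]. The proofs below are unaffected, provided that in the reset mode such runs also end with a reset.

### 4.2 Detail of the tests in the validation phase

For each level $b$, define
$$\gamma_b=2^8\sqrt{\frac{b^{15}k^3\,2^b\,\ell}{T}},\qquad J=2b^2k,\qquad\eta=\frac{\gamma_b}{J}.$$
Define $p_n$ by $\Lambda(p_n)^{n+3}=2^b$. These numbers increase with $n$. An $n$-state MDP $C$ of level at most $b$ has $p_n\le p(C)\le1/2$.

Given $n$ and a *shift* $s\in\{0,\dots,J-1\}$, we round a probability $x$ to
$$\rho(x)=\begin{cases}\bot&\text{if }x<p_n/4,\\ \lfloor(\eta^{-1}\ln x-s)/J\rfloor&\text{otherwise.}\end{cases}$$

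Let $f$ be the predictor or an MDP. We define a function $F_f$ on $\Sigma^*$ recursively.

- The empty trace is *live*.
- For a live trace $w$, the value $F_f(w)$ is the table $(a,o)\mapsto\rho(f(o\mid w,a))$.
- A trace $w\sigma$ is live if $w$ is live and the entry of $F_f(w)$ at $\sigma$ is not $\bot$.
- All other traces receive a special value $\dagger$.

**Algorithm 2** (one test of level $b$). All random choices are uniform.

1. Choose $n\in\{1,\dots,\lfloor b/2\rfloor-3\}$ and a shift $s$. Put $N=n+1$.
2. Run Algorithm 1 on $F_g$ and $N$, where $g$ is the current predictor. This yields $U$ and $V$ and uses no operation on the SUT.
3. Choose $u\in U$, $v\in V$, $j\in\{0,\dots,N\}$, and $i\in\{0,\dots,2N\}$.
4. Concatenate the inputs of $u$, then $j$ random inputs, then the inputs of $v$. Keep the first $i$ inputs, or all of them if there are fewer. Append one random input.
5. Apply this word to the SUT.

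The test takes at most $2N+2\le b$ operations, including a possible reset.

### 4.3 Convergence of the procedure

**Theorem 3 (finite-time convergence).** *Let $M$ be a deterministic MDP and let $b=\mathrm{lev}(M)+3$. Suppose that $\gamma_b\le1$. In either mode, with probability at least $1-\delta$, the returned MDP satisfies*
$$n(H)\le b/2\qquad\text{and}\qquad d(M[h],H)\le\gamma_b .$$

If $n(M)\le n$ and $p(M)\ge p$, then $2^b\le16\Lambda(p)^{n+3}$. Solving $\gamma_b\le\varepsilon$ for $T$ gives (1).

For convergence in the limit, run the procedure in consecutive *epochs* $i=1,2,\dots$, with $T=2^i$ and $\delta=2^{-i}$. Each epoch starts with fresh weights and treats the present state of the SUT as the initial state.

After $t$ operations, let $H_t$ be the result of the last completed epoch. In the reset-free mode, we advance it along the trace observed since then, and let it be arbitrary if that trace is impossible in it. The *target* $M_t$ is $M$ in the reset mode, and $M$ started at its present state in the reset-free mode.

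**Theorem 4 (almost-sure convergence).** *For every deterministic MDP $M$, in either mode, the following holds with probability one. We have $d(M_t,H_t)=O(\sqrt{\log t/t})$. For all large $t$, the labelled transition graph of $H_t$ is isomorphic to that of the smallest deterministic MDP equivalent to $M_t$.*

#### 4.3.1 Outline of the proof

Lemma 5 shows that the SUT has small loss, whatever inputs are applied. Lemma 6 shows that, while a candidate is far from the SUT, each test increases their combined loss by a definite expected amount. By (3), a candidate that is far from the SUT at the end was far from it at every earlier test. This last observation is what makes resets unnecessary.

Until the proof of Theorem 4, we fix $b=\mathrm{lev}(M)+3$ and assume $\gamma_b\le1$. Then $\eta\le1/b$ and $T\ge2^bb^{15}$. In particular, the tests of level $b$ are run, and $p(M)\ge1/T$.

#### 4.3.2 The SUT has small loss

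Construct a candidate $M^\circ$ from $M$ as follows. Round each probability down to a multiple of $T^{-2}$, and give the remainder of each distribution to one of its existing successors. The graph is unchanged, and no probability shrinks below $1-1/T$ times its value. Since $(1-1/T)^{2(n(M)+3)}\ge1/2$, we have $\mathrm{lev}(M^\circ)\le\mathrm{lev}(M)+1$.

**Lemma 5.** *With probability at least $1-\delta/2$, we have $\mathrm{Loss}(M)\le6n(M)^2k\ell$ and $M^\circ$ is $(\mathrm{lev}(M)+1)$-acceptable.*

*Proof.* Write $n=n(M)$. At the $t$-th input, let $\mu_t$ be the true output distribution, $g_t$ the predicted one, and $o_t$ the observed output. Given the past and this input, the expectation of $\sqrt{g_t(o_t)/\mu_t(o_t)}$ is $1-D(\mu_t,g_t)/2$. Hence the partial products of
$$\sqrt{g_t(o_t)/\mu_t(o_t)}\;e^{D(\mu_t,g_t)/2}$$
form a nonnegative supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
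$$\mathrm{Loss}(M)\le2\ln\frac2\delta+\ln\prod_t\frac{\mu_t(o_t)}{g_t(o_t)} .$$

The product $\prod_tg_t(o_t)$ is the final total weight divided by the initial total weight. It is therefore at least the final weight of $M^\circ$, which is at least
$$2^{-3n^2k\ell}(1-1/T)^T\prod_t\mu_t(o_t).$$
As $(1-1/T)^T\ge1/4$, we get $\mathrm{Loss}(M)\le3\ell+3n^2k\ell\le6n^2k\ell$.

At each step, the distance $D$ between $M$ and $M^\circ$ is at most $2-2\sqrt{1-1/T}\le2/T$. Using (2),
$$\mathrm{Loss}(M^\circ)\le2\,\mathrm{Loss}(M)+4\le16n^2k\ell\le4\,\mathrm{lev}(M)^2k\ell .\qquad∎$$

#### 4.3.3 A test exposes a distant candidate

**Lemma 6.** *Suppose that a test of level $b$ starts in context $h$. Let $C$ be an unrefuted candidate with $\mathrm{lev}(C)\le b$ and $d(M[h],C[h])>\gamma_b$. Let $Z$ be the increase of $\mathrm{Loss}(M)+\mathrm{Loss}(C)$ during the test, and put $Y=\min\{1,32Z/\eta^2\}$. Then, given the past,*
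$$\mathbb E[Y]\ge\beta:=\frac{1}{8b^6\,2^b}.$$

*Proof.* Name the two MDPs $M[h]$ and $C[h]$ as $M_1$ and $M_2$, so that their numbers of states satisfy $n_1\le n_2$. By (2), step 1 of Algorithm 2 can choose either number.

We show that, for some $n\in\{n_1,n_2\}$,
$$\Pr\big[Z\ge p_n\eta^2/32\big]\ge\frac{\Lambda(p_n)^{-(n+2)}}{8b^6}.\tag{5}$$
This suffices. Indeed, $Y\ge p_n\ge1/\Lambda(p_n)$ on that event, and $\Lambda(p_n)^{n+3}=2^b$.

We first record the chance of trying a given word. Fix $n$ and $s$. Let $w$ be a prefix of $uyv$, where $u\in U$, $v\in V$, $|y|\le N$, and $|w|\le2N$. There are at most $b$ choices for each of $u,j,i$, and at most $b^2$ for $v$. Hence, for each input $a$,
$$\Pr[\text{the test consists of the inputs of }w\text{ followed by }a]\ge b^{-5}k^{-|y|-1}.\tag{6}$$

*Case 1: $M_1$ has a reachable transition of positive probability below $(1-1/b)p_{n_2}$.*

Take $n=n_1$. All positive probabilities of both MDPs are at least $p_n$. Choose a trace of length at most $n$ that is possible in $M_1$ and ends with the small transition. If it is impossible in $M_2$, cut it after the first letter that $M_2$ cannot produce.

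Write the result as $w\cdot(a,o)$, so that $w$ is possible in both MDPs. The last letter has some probability $x\ge p_n$ in $M_1$. In $M_2$, its probability is either zero or at least $x/(1-1/b)$. Since $(1-1/b)^{-1/2}\ge1+1/(2b)$,
$$D\big(M_1(\cdot\mid w,a),M_2(\cdot\mid w,a)\big)\ge\frac{p_n}{4b^2}.$$
If the test produces $w$ and then applies $a$, it follows that $Z\ge p_n/(8b^2)\ge p_n\eta^2/32$.

Apply (6) with $u$ and $v$ empty and $y=w$. Including the choice of $n$ and the outputs of the SUT, this event has probability at least $b^{-6}(p_n/k)^n\ge b^{-6}\Lambda(p_n)^{-n}$. This proves (5).

*Case 2: there is no such transition.*

Take $n=n_2$, and write $p=p_n$ and $N=n+1$. All reachable positive probabilities of both MDPs are at least $(1-1/b)p\ge p/2$. For these MDPs, a trace is thus live exactly when it is possible. So $F_{M_1}$ and $F_{M_2}$ are computed by Moore machines with at most $N$ states, one of which is a sink. For every shift the two functions differ, since equality would give $d(M_1,M_2)\le J\eta=\gamma_b$.

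Call $s$ *safe* if, for every positive transition probability $x$ of either MDP, the interval $(\eta^{-1}\ln x-1,\ \eta^{-1}\ln x+1]$ contains no integer congruent to $s$ modulo $J$. There are at most $2n^2k\le b^2k/2$ such probabilities, and each excludes at most two shifts. So at least half of the shifts are safe. Fix a safe shift.

Let $x$ be zero or a reachable probability of either MDP. We claim that, for every probability $x'$,
$$(\sqrt x-\sqrt{x'})^2<p\eta^2/32\quad\Longrightarrow\quad\rho(x')=\rho(x).\tag{7}$$
If $x=0$, then $x'<p/4$, and both round to $\bot$. Otherwise $x\ge p/2$, so $|\sqrt{x'/x}-1|<\eta/4$. This gives $x'\ge p/4$ and $|\ln x'-\ln x|<\eta$, and safety yields the claim.

By Lemma 2(b), $F_{M_1}$ and $F_{M_2}$ cannot both agree with $F_g$ on all queried words. Choose a queried word $z=uyv$, decomposed as in Lemma 2(a), at which the three functions are not all equal. Let $w$ be its shortest prefix with this property.

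The three functions agree on the proper prefixes of $w$, so $w$ is live for all of them or for none. In the latter case all three values would be $\dagger$. Hence $w$ is possible in both MDPs. By (7), there is an input $a$ such that
$$D\big(M_1(\cdot\mid w,a),g(\cdot\mid w,a)\big)+D\big(M_2(\cdot\mid w,a),g(\cdot\mid w,a)\big)\ge p\eta^2/32 .$$

Given the inputs of $w$, the SUT produces $w$ with probability at least $((1-1/b)p)^{|z|}$. This is at least $p^{|z|}/4$, because $|z|\le2N\le b$. With $K=\max\{k,1/p\}$, Lemma 2(a) gives
$$k^{|y|+1}p^{-|z|}\le K^{|y|+1}\,p^{-(N-|y|)}\,p^{-(N+1)}\le(K/p)^{N+1}=\Lambda(p)^{n+2}.$$
By (6), the test produces $w$ and applies $a$ with probability at least $\Lambda(p)^{-(n+2)}/(4b^5)$. Step 1 chooses this $n$ and a safe shift with probability at least $1/(2b)$. This proves (5). ∎

#### 4.3.4 Proofs of the theorems

*Proof of Theorem 3.* There are $R\ge T/(4b^3)$ tests of level $b$. Since $\eta^2=2^{14}b^{11}k\,2^b\ell/T$,
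$$R\beta\ge512\,b^2k\ell/\eta^2 .\tag{8}$$

Fix a candidate $C$ of level at most $b$. If the hypotheses of Lemma 6 hold at the start of the $i$-th test of level $b$, define $Y_i$ as in that lemma. Otherwise put $Y_i=1$.

In both cases $Y_i\in[0,1]$ has conditional mean at least $\beta$. By convexity, $e^{-Y_i}$ has conditional mean at most $e^{-(1-1/e)\beta}$. Markov's inequality then gives
$$\Pr\Big[\sum_iY_i\le R\beta/2\Big]\le e^{-R\beta/8}.$$
By (2) and (4), there are at most $e^{b^2k\ell}$ candidates of level at most $b$. By (8) and a union bound, with probability at least $1-\delta/2$ all of them satisfy
$$\sum_iY_i>256\,b^2k\ell/\eta^2 .\tag{9}$$

Assume this event and that of Lemma 5. Suppose that a $b$-acceptable candidate $C$ has $d(M[h],C[h])>\gamma_b$ in the final context $h$. Its loss is finite, so it was never refuted. Its distance from the SUT also exceeded $\gamma_b$ at the start of every test. In the reset-free mode this follows from (3), and in the reset mode all these contexts are empty. Therefore
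$$\sum_iY_i\le\frac{32}{\eta^2}\big(\mathrm{Loss}(M)+\mathrm{Loss}(C)\big)\le\frac{32}{\eta^2}\Big(\frac32+4\Big)b^2k\ell=\frac{176\,b^2k\ell}{\eta^2},$$
which contradicts (9).

We have shown that, with probability at least $1-\delta$:

> (★) $M^\circ$ is $(\mathrm{lev}(M)+1)$-acceptable, and every $b$-acceptable candidate $C$ satisfies $d(M[h],C[h])\le\gamma_b$.

The first part gives $j_0+2\le b$, so the selected candidate is $b$-acceptable. The second part bounds its distance, and (2) bounds its size. ∎

*Proof of Theorem 4.* We may merge the equivalent states of $M$, as this does not change its observable behavior. Distinct states are then at distance at least some $\kappa>0$.

In each epoch, apply (★), conditionally on the past, to $M$ restricted to the states reachable at the start of that epoch. Its level is at most $\mathrm{lev}(M)$, so the condition $\gamma_b\le1$ holds in all late epochs. By the Borel–Cantelli lemma, (★) almost surely holds in all but finitely many epochs.

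At time $t$, the last completed epoch has $T\ge t/4$ and $\ell=O(\log T)$. Together with (3), this proves the rate.

The set of states reachable at the start of an epoch can only shrink, so it is eventually constant. Let $M^*$ be the restriction of $M$ to this set, and let $b=\mathrm{lev}(M^*)+3$. Consider a late epoch, so that $\gamma_b<\kappa/2$, and any $b$-acceptable candidate $C$.

If two traces lead to the same state of $C[h]$, they lead in the target to states at distance at most $2\gamma_b$, and hence to the same state. This defines a map from the reachable states of $C[h]$ onto the states of $M^*$. It preserves the present state, the labels, and the transition graph. Consequently,
$$n(C)\ge n(M^*)\qquad\text{and}\qquad p(C)\le e^{\gamma_b}p(M^*).$$

For small $\gamma_b$, these inequalities give $\mathrm{lev}(C)\ge\mathrm{lev}(M^*)-1$. Hence $j_0+2\ge\mathrm{lev}(M^*)+1$, and by (★) the rounded copy of $M^*$ is $(j_0+2)$-acceptable. The selected candidate thus has at most $n(M^*)$ states, so its map onto $M^*$ is an isomorphism. ∎

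## 5 Optimality of the bound

The two expressions in $\Lambda=\max\{k/p,\,p^{-2}\}$ come from two different obstacles. The first is finding a secret input sequence whose execution is randomly interrupted. The second is locating the endpoint of a remote transition, which can require crossing the whole system twice.

**Theorem 7.** *Let $k\ge1$, $n\ge3$, $0<p<1/2$, $0<\varepsilon\le(1-2p)/3$, and $0<\delta<1/4$. There are*

- *a family of strongly connected deterministic MDPs with $n$ states, $k$ inputs, two outputs, and all positive probabilities at least $p$, and*
- *a safety LTL formula $\varphi$ with a deterministic automaton of at most $2n$ states,*

*with the following property. Suppose that a procedure uses at most $T$ operations, with or without resets. Suppose that, on every member $M$, with probability at least $1-\delta$ it returns an MDP $H$ with $d(M[h],H)\le\varepsilon$. Then*
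$$T\ge\frac{\Lambda(p)^{\,n-3}}{18\,\varepsilon^2}\,\ln\frac1{4\delta}.$$
*The same bound holds if the procedure only estimates $\mathrm{val}(M,\varphi)$ within $\varepsilon$.*

*Proof.* The outputs are $c$ and $\neg c$. The initial state $q_0$ has label $\neg c$, and every other state has label $c$. Each transition either *continues* to a state labelled $c$ or returns to $q_0$. It continues with probability $p$, except at one *biased* state, where it continues with probability $p+3\varepsilon$.

Put $B_j=c\wedge\mathsf Xc\wedge\dots\wedge\mathsf X^{j-1}c$, and
$$\varphi_j=\Box\neg B_j\ \vee\ \big(\neg B_j\ \mathsf U\ (B_j\wedge\mathsf X^jc)\big).$$
This safety formula says that the first occurrence of $j$ consecutive outputs $c$ is followed by another $c$. It has a deterministic automaton with $j+3$ states. In our MDPs, such an occurrence exists almost surely.

In each of two cases, we find two members whose values for $\varphi$ are $p$ and $p+3\varepsilon$. We also show that, under the first member, the expected number of inputs at which their output distributions differ is at most
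$$T\,p\,\Lambda(p)^{-(n-3)}.\tag{10}$$

*Case $k\ge1/p$.* Let $m=n-2$ and $\varphi=\varphi_m$. For $z\in I^m$, the MDP $M_z$ has states $q_0,\dots,q_m$ and a decoy state. For $i<m$, state $q_i$ continues to $q_{i+1}$ under input $z_{i+1}$. All other continuations lead to the decoy. The state $q_m$ is biased. The family also contains $M_0$, obtained from any $M_z$ by removing the bias.

The value of $M_0$ is $p$. The value of $M_z$ is $p+3\varepsilon$, attained by starting $z$ afresh after every output $\neg c$.

The MDPs $M_0$ and $M_z$ differ only just after an output $\neg c$ followed by exactly $m$ outputs $c$, produced by the inputs $z$. At any fixed time, these events are disjoint for different $z$. Under $M_0$, their union has probability at most $p^m$. For some $z$, the expected number of such times is therefore at most $T(p/k)^{n-2}$, which is at most (10).

*Case $k<1/p$.* Let $m=n-1$ and $\varphi=\varphi_{2m-1}$. Inputs have no effect. The states are $q_0,\dots,q_m$, and $q_i$ continues to $q_{i+1}$ for $i<m$. The biased state $q_m$ continues to $q_1$ in $M_1$ and to $q_2$ in $M_2$.

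After fewer than $2m-1$ consecutive outputs $c$, the two MDPs have the same output distribution. After exactly $2m-1$, the first is in $q_{m-1}$ and the second is in $q_m$. Their values are thus $p$ and $p+3\varepsilon$.

In $M_1$, at most two of any $2m-1$ consecutive continuations start at $q_m$. At any fixed time, the two MDPs therefore differ with probability at most $p^{2m-3}=p^{2n-5}$. Since $\Lambda(p)=p^{-2}$, this gives (10).

*Conclusion.* The Kullback–Leibler divergence between Bernoulli distributions with parameters $x,y\in[p,1-p]$ is at most
$$\frac{(x-y)^2}{y(1-y)}\le\frac{2(x-y)^2}{p}.$$
By the chain rule and (10), the divergence between the two laws of the entire interaction is at most $18\varepsilon^2T\Lambda(p)^{-(n-3)}$.

The two values differ by $3\varepsilon$. The two MDPs also have distance at least $\ln(1+3\varepsilon/p)>2\varepsilon$ in every context, because the output $\neg c$ returns both to $q_0$. Either guarantee in the theorem thus yields a test between the two members with both error probabilities at most $\delta$.

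By the Bretagnolle–Huber inequality [3; 13, Theorem 14.2], the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. Hence the divergence is at least $\ln(1/(4\delta))$, and the bound follows. ∎

Combining Lemma 1 with Theorems 3 and 7 determines the cost of probabilistic black-box checking itself. For LTL formulas with deterministic parity automata of at most $2n$ states, the worst-case cost is $\Lambda^n\varepsilon^{-2}$, up to logarithmic factors and factors polynomial in $n$, $k$, and $1/p$. For a larger automaton, the upper bound grows only quadratically in its size, again up to logarithms.

## 6 Conclusions and future work

Probabilistic black-box checking can be made to converge without resets. Its worst-case cost is governed by $(\max\{k,1/p\}/p)^n$, and it attains this without prior knowledge of the system or any separation between its states.

Two gaps remain. First, the bounds differ by $\Lambda^6$ and by polynomial and logarithmic factors, which we have not optimized. Second, for fixed alphabets the predictor maintains $\exp(O(\log^3T))$ candidates, so the procedure is not a practical tool. It is open whether the same reset-free guarantee can be achieved with computation polynomial in $T$.
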